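# Maximal asymptotic correlation of spiked eigenvalues and linear spectral statistics for log-concave populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zheng, Pan and Zhong proved that sample spikes and linear spectral statistics (LSS) are asymptotically independent when the observations are linear images of i.i.d. variables. We study how much of this survives for log-concave observations. The dimension is proportional to the sample size, the test functions are analytic, and the spikes are fixed, simple, and above both the bulk and the phase transition. All joint subsequential limits are Gaussian, but they need not be independent. For every such covariance model, we express the supremum of the squared limiting correlation, over LSS with nondegenerate limit, as a finite-dimensional extremal problem. For one spike it lies between $4\omega/(2+6\omega)$ and $4\omega/(2+5\omega)$, where $\omega\in(0,1)$ is the derivative of the spike location map. Over all models, the supremum of the correlation therefore lies between $0.73$ and $0.76$. For combinations of many spikes with small weights, a recent sharp variance inequality gives the asymptotically exact value.

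## 1 Introduction

Inference on a large covariance matrix often rests on a few outlying sample eigenvalues or on a sum over the whole spectrum. A procedure that combines the two needs their joint distribution.

The spiked model goes back to Johnstone (2001). Central limit theorems (CLTs) for its outliers were obtained by Paul (2007) and Bai and Yao (2012). Bao and Xu (2022) replaced independent coordinates by an unconditional log-concave vector, with identity bulk and spikes along the coordinate axes. Wang, Wu and Fan (2024) found the first-order behaviour of the spikes under general dependence.

The CLT for LSS is due to Bai and Silverstein (2004). Guédon, Lytova, Pajor and Pastur (2014) extended it to a class of unconditional isotropic vectors, and Yin and Zhou (2026) treated dependent coordinates under further general conditions. Fan, Ma, Paquette and Wang (2026) proved an optimal averaged local law that covers log-concave data. Log-concavity has thus been a successful substitute for independence.

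Less is known about joint laws. Baik, Lee and Wu (2018) found a correlation caused by the third moment in a spiked Wigner model. For sample covariance matrices, Li, Han and Yao (2020) proved that the spikes and the trace are asymptotically independent. Zhang, Zheng, Pan and Zhong (2020), cited below as ZZPZ, extended this to general LSS and general population eigenvectors, assuming i.i.d. latent coordinates. Zhou and Yin (2026) exhibited dependence for sample correlation matrices with diverging spikes.

This paper shows that the theorem of ZZPZ does not extend to log-concave populations, even with bounded spikes, and determines how large the failure can be. We prove a joint Gaussian approximation that needs no symmetry of the population. We then identify the supremum of the limiting correlation and construct populations that approach it. The upper bound comes from convexity: a normalized quadratic form of high rank is, in the limit, jointly log-concave with the spike coordinates, so it cannot closely imitate the square of one of them.

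Section 2 states the results, Sections 3–5 prove them, and the Appendix proves two lemmas. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. An event holds *with high probability* if its complement has probability $O(n^{-l})$ for every $l$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ with high probability for every $\epsilon>0$.

## 2 The main results

A probability measure $\mu$ is *log-concave* if $\mu((1-s)A+sB)\ge\mu(A)^{1-s}\mu(B)^s$ for compact $A,B$ and $0<s<1$. Equivalently, it has a log-concave density on the affine hull of its support. It is *isotropic* if it has mean zero and identity covariance. Let
$$S_n=\frac1n\sum_{k=1}^n\Sigma^{1/2}x_kx_k^\top\Sigma^{1/2}$$
have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$.

**Assumption 1.** The $x_k$ are independent copies of an isotropic log-concave vector $x\in\mathbb R^p$, whose law may depend on $n$.

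**Assumption 2.** $c_n=p/n\to c\in(0,\infty)$.

**Assumption 3.** $\Sigma=\mathrm{diag}(\alpha_1,\dots,\alpha_K,\Lambda)$, where $\Lambda\ge0$ is diagonal. The spectral distribution of $\Lambda$ converges to a compactly supported law $H$, and $\|\Lambda\|\to s_+:=\max\operatorname{supp}H>0$. The number $K$ and the spikes $\alpha_1>\dots>\alpha_K>s_+$ are fixed, and $\psi'(\alpha_K)>0$, where
$$\psi(\alpha)=\alpha+c\alpha\int\frac{s}{\alpha-s}\,dH(s).$$

Taking $\Sigma$ diagonal loses nothing, because Assumption 1 is invariant under rotations. Write $x=(t,y)$ with $t\in\mathbb R^K$, and set
$$\theta_i=\alpha_i+\frac{\alpha_i}{n}\operatorname{tr}\Lambda(\alpha_i-\Lambda)^{-1},\qquad \xi_i=\frac{\sqrt n(\lambda_i-\theta_i)}{\alpha_i\psi'(\alpha_i)},\qquad d_i=\frac2{\psi'(\alpha_i)}-2>0 .$$

A *test function* $\varphi$ is real analytic on an open interval containing $[0,\alpha_1(1+\sqrt c)^2]$, and is set to zero elsewhere. Its LSS is
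$$L(\varphi)=\sum_{j=1}^p\varphi(\lambda_j)-p\int\varphi\,dF^{c_n,H_n}.$$
Here $H_n$ is the spectral distribution of $\Sigma$, and $F^{c_n,H_n}$ is the associated Marchenko–Pastur law.

### 2.1 The joint limiting law

Let $\underline m$ be the Stieltjes transform solving $z=-1/\underline m+c\int s(1+s\underline m)^{-1}dH(s)$. Let $\mathcal C$ be a positively oriented contour close to and enclosing $[0,\alpha_1(1+\sqrt c)^2]$. Define the bounded diagonal matrices
$$R_0(z)=\underline m(z)\Sigma\{I+\underline m(z)\Sigma\}^{-1},\qquad M_\varphi=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\varphi'(z)R_0(z)\,dz .$$
For $a\in\mathbb R^K$, put
$$q_a(t)=\sum_{i=1}^Ka_it_i^2,\qquad \rho_n=\frac{x^\top M_\varphi x-\operatorname{tr}M_\varphi}{\sqrt n},\qquad b_{n,i}=\frac{\operatorname{Cov}\{t_i^2,\;y^\top\Lambda(\alpha_i-\Lambda)^{-1}y\}}{\sqrt n}.$$

**Theorem 2.1.** *Under Assumptions 1–3, $b_n$ and $\operatorname{Var}\rho_n$ are bounded. There are a bounded sequence $m_n$ and a constant $\tau^2\ge0$ such that, for all $a\in\mathbb R^K$ and $s\in\mathbb R$,*
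$$Ee^{\mathrm i\{a^\top\xi+sL(\varphi)\}}=\exp\Big[\mathrm i(a^\top b_n+sm_n)-\frac12\Big\{\operatorname{Var}(q_a(t)+s\rho_n)+\sum_ia_i^2d_i+s^2\tau^2\Big\}\Big]+o(1).\tag{2.1}$$
*The constant $\tau^2$ does not depend on the law of $x$. For $\varphi(z)=z$, we have $M_\varphi=\Sigma$ and $\tau=0$.*

**Remark 1.** Hence $(\xi,L(\varphi))$ is tight and all its limit laws are Gaussian. The variables $\xi_i$ and $L(\varphi)$ are asymptotically independent exactly when $\operatorname{Cov}(t_i^2,\rho_n)\to0$. For a rotation of an i.i.d. vector this covariance is $O(n^{-1/2})$, in agreement with ZZPZ. For unconditional $x$ and $\Lambda=I$, the marginal law of $\xi_i$, including the shift $b_{n,i}$, is that of Bao and Xu (2022, Theorem 1.9).

### 2.2 The largest limiting correlation

Fix a covariance model satisfying Assumptions 2 and 3 and a unit vector $a\in\mathbb R^K$. Put
$$\omega=\Big(\sum_i\frac{a_i^2}{\psi'(\alpha_i)}\Big)^{-1}\in(0,1),\qquad d=\sum_ia_i^2d_i=\frac2\omega-2 .$$
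Let $\mathcal R(a)$ be the supremum of $\operatorname{Corr}^2(a^\top\xi^*,L^*)$. It is taken over all populations satisfying Assumption 1, all test functions, and all subsequential limits $(\xi^*,L^*)$ of $(\xi,L(\varphi))$ with $\operatorname{Var}L^*>0$.

**Theorem 2.2.** *Under Assumptions 2 and 3,*
$$\mathcal R(a)=\sup_{(t,\rho)}\frac{\operatorname{Cov}^2(q_a(t),\rho)}{\operatorname{Var}\rho\,\{\operatorname{Var}q_a(t)+d\}},\tag{2.2}$$
*where $(t,\rho)$ ranges over log-concave vectors in $\mathbb R^K\times\mathbb R$ with $t$ isotropic and $\operatorname{Var}\rho>0$. The value of $\mathcal R(a)$ is unchanged if only $\varphi(z)=z$ is allowed.*

**Remark 2.** Here is a concrete example. Take $K=1$, $\Lambda=I$ and $m=p-1$. Let $x$ be the standardization of the vector $(s,y)\in\mathbb R\times\mathbb R^m$ with density proportional to
$$e^{-\sqrt m\,s}\,\mathbf 1\{s\ge0,\ |y|\le\sqrt m+s\}.$$
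The squared correlation of the spike and the trace in the limit law is $(Et^3)^2/(Et^4-1+d)\approx0.99/(2.87+d)$, where $t$ is a standardized half-normal variable. This is checked in Section 4, which also gives unconditional examples.

### 2.3 Explicit bounds

**Theorem 2.3.** *Under Assumptions 2 and 3, let $a=e_i$, so that $\omega=\psi'(\alpha_i)$. Then*
$$\frac{4\omega}{2+6\omega}\le\mathcal R(e_i)\le\frac{4\omega}{2+5\omega}.$$
*The supremum of $\mathcal R(e_i)^{1/2}$ over all such covariance models lies between $0.73$ and $\sqrt{4/7}<0.76$.*

The two bounds on $\mathcal R(e_i)$ differ by a factor of at most $8/7$. They agree to first order at the phase transition, where $\omega\to0$. We have not found the exact value of (2.2) for one spike.

Several spikes together can be much more strongly correlated with an LSS.

**Theorem 2.4.** *There is a universal function $\eta$, with $\eta(s)\to0$ as $s\to0$, such that under Assumptions 2 and 3, for every $K$ and every unit vector $a$,*
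$$\{1-\eta(\|a\|_\infty)\}\frac{4\omega}{1+3\omega}\le\mathcal R(a)\le\frac{4\omega}{1+3\omega}.$$

**Remark 3.** The two-sample statistic of ZZPZ adds the squared standardized differences of a spike and of an LSS. Suppose that two samples of size $n$ come from one population with limiting correlation $r$. Even with the correct marginal variances, the null limit is $(1+r)Z_1^2+(1-r)Z_2^2$, with $Z_1,Z_2$ independent standard normal. Deleting $\varphi(\lambda_1)$ from the LSS does not restore the $\chi_2^2$ law, since that term converges to a constant.

## 3 Proof of Theorem 2.1

Write $Q(B)=x^\top Bx-\operatorname{tr}B$. We use the following known results.

1. An isotropic log-concave vector satisfies $\operatorname{Var}f(x)\le C_PE|\nabla f(x)|^2$ with $1\le C_P\le C\log p$ (Klartag, 2023). This Poincaré inequality passes to products. It implies $b^\top x\prec|b|$ and $Q(B)\prec\|B\|_F$ for deterministic $b,B$; see Bao and Xu (2022, Lemma 3.3). Also, each moment of $t_i$ is bounded by a universal constant.

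2. The thin-shell theorem of Klartag and Lehec (2025) states that $\operatorname{Var}|x|^2\le Cp$. It applies to every marginal of $x$. A diagonal matrix with entries in $[0,1]$ is a convex combination of coordinate projections, so every complex diagonal $B$ satisfies
$$E|Q(B)|^2\le Cp\|B\|^2.\tag{3.1}$$
This proves the boundedness assertions about $b_n$ and $\rho_n$.

3. If $x$ is Gaussian, then $(\xi,L(\varphi))$ converges to a vector with independent components $N(0,2/\psi'(\alpha_i))$, $i\le K$, and $N(m_0,\sigma_0^2)$, for constants $m_0,\sigma_0^2$ (Bai and Silverstein, 2004; ZZPZ, Theorems 2.2 and 2.4 and Remark 5).

Let $(\kappa_{jklm})$ be the fourth cumulant tensor of $x$. Put $\mathcal K(B)_{jk}=\sum_{l,m}\kappa_{jklm}B_{lm}$ and $\kappa(B,B')=\operatorname{tr}B'\mathcal K(B)$. For symmetric $B,B'$,
$$EQ(B)Q(B')=2\operatorname{tr}BB'+\kappa(B,B').\tag{3.2}$$
The next lemma iterates the Poincaré inequality. Jiang, Lee and Vempala (2020) obtain related bounds on moment tensors.

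**Lemma 3.1.** *We have $\|\mathcal K(B)\|_F\le CC_P\|B\|_F$, and $\sum_{k,l,m}\kappa_{jklm}^2\le36C_P^2$ for each $j$. In particular, $\|\kappa\|_F^2\prec n$.*

*Proof.* For real symmetric $B$, the Poincaré inequality gives $EQ(B)^2\le4C_P\|B\|_F^2$. Together with (3.2), this proves the first claim.

For a symmetric 3-tensor $T$, let
$$P(x)=\sum_{k,l,m} T_{klm}x_kx_lx_m-3\sum_{k,m} T_{kkm}x_m .$$
Then $\operatorname{Cov}(x_j,P)=\sum_{k,l,m}\kappa_{jklm}T_{klm}$ and $\partial_kP=3Q(T_{k\cdot\cdot})$. Hence $\operatorname{Var}P\le36C_P^2\|T\|_F^2$. Take $T=\kappa_{j\cdot\cdot\cdot}$ and apply Cauchy–Schwarz. ∎

Call $S'=n^{-1}\sum_k\Sigma^{1/2}x_kx_k^\top\Sigma^{1/2}$ a *hybrid* if the sum has $n$ or $n-1$ independent terms, each $x_k$ being a copy of $x$ or standard Gaussian. Put $A(z)=\Sigma^{1/2}(S'-z)^{-1}\Sigma^{1/2}$. The following lemma is proved in the Appendix.

**Lemma 3.2.** *There are $\delta>0$ and $\epsilon_n\to0$ such that the following hold uniformly over hybrids.*

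*(a) With high probability, for each $i\le K$, $|\lambda_i(S')-\psi(\alpha_i)|\le\epsilon_n$ and no other eigenvalue is within $2\delta$ of $\psi(\alpha_i)$.*

*(b) Let $\mathcal C_i=\{z:|z-\psi(\alpha_i)|=\delta\}$. There are deterministic diagonal matrices $\bar A(z)$ such that, uniformly in $z\in\mathcal C\cup\mathcal C_1\cup\dots\cup\mathcal C_K$ and in deterministic $B$,*
$$\operatorname{tr}B\{A(z)-\bar A(z)\}\prec\frac{\|B\|_F}{\sqrt n},\qquad \big\|\bar A(z)+z^{-1}\Sigma\{I+\underline m(z)\Sigma\}^{-1}\big\|\to0.\tag{3.3}$$

**Lemma 3.3.** *For any bounded sequence of real diagonal $p\times p$ matrices $M$, there are isotropic, unconditional, log-concave vectors $x$ with $\operatorname{Var}(x^\top Mx)=O(p^{1/3})$.*

*Proof.* Split the coordinates into $O(p^{1/3})$ groups, on each of which $M_{jj}$ varies by at most $p^{-1/3}$. Let the groups be independent, each uniform on a Euclidean ball in isotropic position. In a group of size $k$, the squared norm has variance $4k/(k+4)\le4$. Approximate $M$ by a matrix that is constant on each group, and apply (3.1) to the remainder. ∎

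**Proof of Theorem 2.1.** We follow Lindeberg's method and replace Gaussian observations by copies of $x$, one at a time. The fourth moments do not match, so each replacement changes the characteristic function by an amount of order $1/n$, which we compute. Absorb $s$ into $\varphi$ and put $F=a^\top\xi+L(\varphi)$.

**Adding one observation.** Let $S^-$ be a hybrid with $n-1$ terms, and define $A(z)$ from $S^-$. Let $S=S^-+n^{-1}\Sigma^{1/2}xx^\top\Sigma^{1/2}$, where the new vector $x$ may have either law. Below, "const" denotes a real function of $S^-$ alone. We work on the high-probability event of Lemma 3.2 for $S^-$ and omit its indicator. A fine net makes the estimates simultaneous on the contours.

By (3.3), $\beta(z):=1+n^{-1}\operatorname{tr}A(z)$ converges uniformly to $-1/\{z\underline m(z)\}\ne0$. With $R=A/\beta$,
$$\frac{\det(S-z)}{\det(S^--z)}=1+\frac{x^\top A(z)x}{n}=\beta(z)\Big\{1+\frac{Q(R(z))}n\Big\}.\tag{3.4}$$
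Since $Q(R)/n\prec n^{-1/2}$, the argument principle and integration by parts give
$$L(\varphi)=\text{const}+\frac{Q(M)}n+\frac1{4\pi\mathrm in^2}\oint_{\mathcal C}\varphi'Q(R)^2dz+O_\prec(n^{-3/2}),\tag{3.5}$$
where $M=-(2\pi\mathrm i)^{-1}\oint_{\mathcal C}\varphi'R\,dz$.

Next fix $i\le K$. Let $\mu=\lambda_i(S^-)$, and let $u$ be $\Sigma^{1/2}$ times a corresponding unit eigenvector. Inside $\mathcal C_i$,
$$A(z)=\frac{uu^\top}{\mu-z}+A^\circ(z),\qquad A^\circ(z)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_i}\frac{A(\zeta)}{\zeta-z}d\zeta,\qquad uu^\top=-\frac1{2\pi\mathrm i}\oint_{\mathcal C_i}A(\zeta)d\zeta.\tag{3.6}$$
At $\psi(\alpha_i)$ we have $\underline m=-1/\alpha_i$ and $\underline m'=1/\{\alpha_i^2\psi'(\alpha_i)\}$. So (3.3) and (3.6) yield
$$\beta^\circ:=1+\frac{\operatorname{tr}A^\circ(\mu)}n=\frac{\alpha_i}{\psi(\alpha_i)}+o(1),\qquad (e_i^\top u)^2=\frac{\alpha_i^2\psi'(\alpha_i)}{\psi(\alpha_i)}+o(1).\tag{3.7}$$
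By (3.4), $\lambda=\lambda_i(S)$ satisfies
$$(\lambda-\mu)\{1+n^{-1}x^\top A^\circ(\lambda)x\}=n^{-1}(u^\top x)^2.$$
By Lemma 3.2(a) for $S$, the factor in braces is bounded away from zero with high probability. Therefore $\lambda-\mu\prec n^{-1}$, and that factor equals $\beta^\circ+Q(A^\circ(\mu))/n+O_\prec(n^{-1})$. Put
$$v_i=\frac{u}{\{\alpha_i\psi'(\alpha_i)\beta^\circ\}^{1/2}},\qquad N_i=\frac{A^\circ(\mu)}{\beta^\circ}.$$
Then
$$\xi_i=\text{const}+n^{-1/2}Q(v_iv_i^\top)-n^{-3/2}(v_i^\top x)^2Q(N_i)+O_\prec(n^{-3/2}).\tag{3.8}$$

Equations (3.5) and (3.8) give $F=F^-+U+V+O_\prec(n^{-3/2})$. Here $F^-$ depends only on $S^-$,
$$U=n^{-1/2}Q(W)\prec n^{-1/2},\qquad W=\sum_ia_iv_iv_i^\top+\frac M{\sqrt n},$$
and $V\prec n^{-1}$ collects the third terms of the two expansions. Hence
$$e^{\mathrm iF}=e^{\mathrm iF^-}(1+\mathrm iU+\mathrm iV-U^2/2)+O_\prec(n^{-3/2}).$$
All terms have polynomially bounded moments, so the exceptional events are negligible in expectation.

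Let $\phi_k$ be $Ee^{\mathrm iF}$ when $k$ observations are copies of $x$ and the others are Gaussian. By (3.2), uniformly in $k$,
$$\phi_k-\phi_{k-1}=n^{-1}E(e^{\mathrm iF^-}\Theta)+o(n^{-1}),\tag{3.9}$$
where
$$\Theta=\frac1{4\pi n}\oint_{\mathcal C}\varphi'\kappa(R,R)\,dz-\frac{\mathrm i}{\sqrt n}\sum_ia_i\kappa(v_iv_i^\top,N_i)-\frac12\kappa(W,W).$$

**Replacing $\Theta$ by a constant.** Define $\Theta_0$ from $\Theta$ by the substitutions
$$R\mapsto R_0,\qquad v_iv_i^\top\mapsto e_ie_i^\top,\qquad N_i\mapsto-\mathrm{diag}\{0,\Lambda(\alpha_i-\Lambda)^{-1}\}.\tag{3.10}$$
It is bounded, by (3.1) and (3.2). We claim that $E|\Theta-\Theta_0|\to0$ uniformly in $k$.

The arguments $R/\sqrt n$, $N_i/\sqrt n$ and $v_iv_i^\top$ have bounded Frobenius norm. So an argument $B$ may be replaced by $B'$ whenever $E\|\mathcal K(B-B')\|_F\to0$. Applying (3.3) to each slice $\kappa_{jk\cdot\cdot}$ gives
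$$n^{-1/2}\|\mathcal K(A-\bar A)\|_F\prec\|\kappa\|_F/n\prec n^{-1/2}.$$
Thus $A$ may be replaced by $\bar A$ in the numerator of $R$ and, through (3.6), in that of $N_i$.

Write $v_i=\gamma e_i+w$ with $w\perp e_i$. By (3.7), $\gamma^2=1+o(1)$. Since $\bar A$ is diagonal, (3.3) and (3.6) show that
$$b^\top w\prec n^{-1/2}|b|\quad\text{for every deterministic }b.\tag{3.11}$$
Lemma 3.1 then gives
$$\|\mathcal K(e_iw^\top)\|_F^2\prec n^{-1}\sum_{j,k,l}\kappa_{ijkl}^2\prec n^{-1}.$$

The term $ww^\top$ needs one more step. Let $\chi$ be a Lipschitz function equal to $1$ within distance $\delta$ of $\psi(\alpha_i)$ and to $0$ beyond distance $2\delta$. Set
$$g=(I-e_ie_i^\top)\Sigma^{1/2}\chi(S^-)\Sigma^{1/2}e_i .$$
This vector is always bounded. On our event it is a multiple of $w$, by a factor whose modulus is bounded above and below. So (3.11) implies $\|Egg^\top\|\prec n^{-1}$.

Moreover, $g$ is a $Cn^{-1/2}$-Lipschitz function of the $n-1$ observations. Indeed, write $S^-=YY^\top$. Then $\chi(S^-)$ is a block of the matrix obtained by applying the Lipschitz function $s\mapsto\chi(s^2)$ to $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and this operation is Lipschitz in Frobenius norm. For real symmetric $B$, the Poincaré inequality gives
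$$\operatorname{Var}(g^\top Bg)\le CC_Pn^{-1}E|Bg|^2\prec n^{-2}\|B\|_F^2.$$
Summing over the slices of $\kappa$ and using Lemma 3.1, we obtain
$$E\|\mathcal K(gg^\top)\|_F^2\prec\|Egg^\top\|_F^2+n^{-2}\|\kappa\|_F^2\prec n^{-1}.$$
Hence $v_iv_i^\top$ may be replaced by $\gamma^2e_ie_i^\top$.

All arguments are now diagonal. The new $R$ and $N_i$ differ from their targets in (3.10) by $o(1)$ in spectral norm, except for the first $K$ diagonal entries of $N_i$. Those entries are bounded and contribute $O(n^{-1/2})$. The claim follows from (3.1), (3.2) and $\gamma^2=1+o(1)$.

**Conclusion.** Since $Ee^{\mathrm iF^-}=\phi_{k-1}+o(1)$, equation (3.9) becomes $\phi_k=(1+\Theta_0/n)\phi_{k-1}+o(n^{-1})$. Therefore $\phi_n=e^{\Theta_0}\phi_0+o(1)$.

For $W_0=\sum_ia_ie_ie_i^\top+M_\varphi/\sqrt n$, equation (3.2) gives
$$\kappa(W_0,W_0)=\operatorname{Var}(q_a(t)+\rho_n)-2|a|^2-2n^{-1}\operatorname{tr}M_\varphi^2+o(1).$$
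The Gaussian limit of $\phi_0$ now yields (2.1), with
$$m_n=m_0+\frac1{4\pi\mathrm in}\oint_{\mathcal C}\varphi'\kappa(R_0,R_0)\,dz,\qquad \tau^2=\sigma_0^2-2\lim_n n^{-1}\operatorname{tr}M_\varphi^2 .$$
Apply (2.1) with $a=0$ to the population of Lemma 3.3 for $M=M_\varphi$. A characteristic function has modulus at most one, so $\tau^2\ge0$.

Finally, let $\varphi(z)=z$. The expansion $R_0(z)\sim-\Sigma/z$ at infinity gives $M_\varphi=\Sigma$. The Gaussian trace has variance $2n^{-1}\operatorname{tr}\Sigma^2$, so $\tau=0$. ∎

## 4 Proof of Theorem 2.2

The upper bound rests on the next lemma. Its proof adapts the transport proof of the Brunn–Minkowski inequality due to McCann (1997).

**Lemma 4.1.** *Under Assumptions 1–3, every subsequential weak limit $\nu$ of $\Phi_n(x)=(t,\rho_n)$ is log-concave.*

*Proof.* Let $\mu$ be the law of $x$. We use two results. First, the Poincaré inequality implies $W_2^2(\mu',\mu)\le2C_P\chi^2(\mu'|\mu)$, where $W_2$ is the quadratic Wasserstein distance (Liu, 2020). Second, for log-concave $\mu$, the relative entropy $D(\cdot|\mu)$ is convex along $W_2$ geodesics (McCann, 1997).

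Fix compact sets $A_0,A_1$ of positive $\nu$-measure, $s\in(0,1)$ and $\epsilon>0$. Let $\mu_j$ be $\mu$ conditioned on $E_j=\{\operatorname{dist}(\Phi_n,A_j)<\epsilon\}$. Since $\liminf\mu(E_j)\ge\nu(A_j)$, the divergences $\chi^2(\mu_j|\mu)\le1/\mu(E_j)$ are bounded. An optimal coupling $(X_0,X_1)$ of $\mu_0$ and $\mu_1$ therefore satisfies $E|X_0-X_1|^2=O(\log p)$.

Put $X_s=(1-s)X_0+sX_1$. Then
$$|\Phi_n(X_s)-(1-s)\Phi_n(X_0)-s\Phi_n(X_1)|\le\frac{\|M_\varphi\|\,|X_0-X_1|^2}{\sqrt n}\to0$$
in probability. Thus the law $\mu_s$ of $X_s$ gives mass $1-o(1)$ to
$$E_*=\{\operatorname{dist}(\Phi_n,(1-s)A_0+sA_1)\le2\epsilon\}.$$
Relative entropy decreases on passing to the partition $\{E_*,E_*^c\}$. Together with geodesic convexity, this gives
$$(1-o(1))\log\frac1{\mu(E_*)}-o(1)\le D(\mu_s|\mu)\le(1-s)\log\frac1{\mu(E_0)}+s\log\frac1{\mu(E_1)}.$$
Let $n\to\infty$, using the portmanteau theorem, and then let $\epsilon\to0$. We obtain $\nu((1-s)A_0+sA_1)\ge\nu(A_0)^{1-s}\nu(A_1)^s$. ∎

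**The upper bound.** By Theorem 2.1, a squared limiting correlation is a subsequential limit of
$$\frac{\operatorname{Cov}^2(q_a(t),\rho_n)}{(\operatorname{Var}\rho_n+\tau^2)\{\operatorname{Var}q_a(t)+d\}}.\tag{4.1}$$
Pass to a further subsequence along which $(t,\rho_n)$ converges in law to $(t^*,\rho^*)$. This limit is log-concave by Lemma 4.1.

All moments of $t$ and the second moment of $\rho_n$ are bounded. Hence $t^*$ is isotropic, and $\operatorname{Var}q_a(t)$ and $\operatorname{Cov}(q_a(t),\rho_n)$ converge to their counterparts for $(t^*,\rho^*)$. Fatou's lemma gives $\operatorname{Var}\rho^*\le\liminf\operatorname{Var}\rho_n$. If $\rho^*$ is constant, the limit of (4.1) is zero. Otherwise it is at most the right side of (2.2).

**The construction.** Take $(t,\rho)$ as in (2.2). We may assume that it has a compactly supported log-concave density $f$. Indeed, adding a small Gaussian vector, conditioning on a large ball and standardizing $t$ change the ratio in (2.2) arbitrarily little.

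Fix small $\epsilon,h>0$. Let $J$ be the set of bulk coordinates with $\Lambda_{jj}>s_+-h$, and let $m=|J|$. Then $\liminf m/n>0$. Give $(t,\rho,y_J)$ the log-concave density proportional to
$$f(t,\rho)\,e^{-\epsilon\sqrt m\rho}\,\mathbf 1\{|y_J|\le\sqrt m+\epsilon\rho\}.\tag{4.2}$$
The marginal density of $(t,\rho)$ is proportional to
$$f(t,\rho)\,e^{-\epsilon\sqrt m\rho}\Big(1+\frac{\epsilon\rho}{\sqrt m}\Big)^m\longrightarrow f(t,\rho)\,e^{-\epsilon^2\rho^2/2},\tag{4.3}$$
and the convergence is uniform.

Given $(t,\rho)$, the vector $y_J$ is uniform on a ball. So, for an independent variable $\upsilon$ uniform on $[0,1]$,
$$|y_J|^2=(\sqrt m+\epsilon\rho)^2\upsilon^{2/m}=m+2\epsilon\sqrt m\,\rho+O_{L^2}(1).$$
Also $y_J$ is centered and uncorrelated with $t$, and its covariance is $\{1+O(m^{-1/2})\}I$.

Discard $\rho$ and standardize $t$ and $y_J$. Fill the remaining coordinates independently, using Lemma 3.3 for the corresponding part of $\Lambda$. The resulting vector $x$ is isotropic and log-concave. Applying (3.1) to $\Lambda_J-s_+I$ gives
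$$m^{-1/2}x^\top\Sigma x=\text{constant}+2\epsilon s_+\rho+O_{L^2}(h)+o_{L^2}(1).$$

Take $\varphi(z)=z$, so that $\tau=0$. If $h$ is small enough in terms of $\epsilon$, then $\liminf\operatorname{Var}\rho_n>0$. Now let $n\to\infty$, then $h\to0$, then $\epsilon\to0$. By (4.3), the ratio (4.1) tends to the ratio in (2.2) for $f$. ∎

The example of Remark 2 is the same computation with $\rho=s$ and $\epsilon=1$. The bound $e^{-\sqrt ms}(1+s/\sqrt m)^m\le(1+s)e^{-s}$ gives convergence of all moments of $s$ to those of the half-normal law.

If $f$ is even in each $t_i$, the constructed population is unconditional. For $K=1$, the choice $f\propto e^{-\rho/2}\mathbf 1\{\rho\ge t^2\}$ has ratio $\omega/3$ in (2.2). So independence also fails within the class studied by Bao and Xu.

## 5 Proof of Theorems 2.3 and 2.4

A centered log-concave variable $\zeta$ satisfies
$$|E\zeta^3|\le2(E\zeta^2)^{3/2}\tag{5.1}$$
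(Bubeck and Eldan, 2015). We also need the following inequality, proved in the Appendix.

**Lemma 5.1.** *If $t$ is a real log-concave variable with mean $0$ and variance $1$, then $1+(Et^3)^2\le\frac58Et^4$.*

**Lemma 5.2.** *If $(t,\rho)$ is log-concave in $\mathbb R^2$ and $Et=0$, then $E\{t^2-\ell(t,\rho)\}^2\ge\frac38Et^4$ for every affine function $\ell$.*

*Proof.* Suppose first that $\ell$ depends only on $t$. After scaling to variance one, least squares and Lemma 5.1 give
$$E(t^2-\ell)^2\ge Et^4-1-(Et^3)^2\ge\tfrac38Et^4 .$$

In general, by smoothing, truncating and recentering, we may assume that the density $f$ is supported on a closed disc and is continuous and positive there. We use the localization lemma (Kannan, Lovász and Simonovits, 1995, Corollary 2.4). It states that if continuous functions $g,h$ on the disc satisfy $\int g>0$ and $\int h=0$, then the same two relations hold on some segment with a nonnegative affine weight.

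If the lemma failed, we could apply this to
$$g=f\cdot\{\tfrac38t^4-(t^2-\ell)^2\},\qquad h=f\cdot t.$$
We would obtain a log-concave law on a segment with $Et=0$ and $E(t^2-\ell)^2<\frac38Et^4$. Then $t$ is not constant on the segment, so $\ell$ is an affine function of $t$ there. This contradicts the first case. ∎

**Proof of Theorem 2.3.** For $a=e_i$, the supremum (2.2) reduces to one over planar vectors $(t,\rho)$. Standardize $\rho$ and put $u=(Et^2\rho)^2$.

By Banach's theorem, a symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Apply this to the third moment form on $\operatorname{span}(t,\rho)\subset L^2$. With (5.1), it gives $u\le4$.

Lemma 5.2, with $\ell=1+(Et^2\rho)\rho$, gives $\operatorname{Var}t^2-u\ge\frac38(\operatorname{Var}t^2+1)$. That is, $\operatorname{Var}t^2\ge(8u+3)/5$. Consequently
$$\frac u{\operatorname{Var}t^2+d}\le\frac{5u}{8u+3+5d}\le\frac4{7+d}=\frac{4\omega}{2+5\omega}.$$

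For the lower bound, let $\rho=t$ be a centered standard exponential variable. Then $u=4$ and $\operatorname{Var}t^2=8$, so the ratio is $4/(8+d)=4\omega/(2+6\omega)$.

If instead $\rho=t$ is the standardized exponential law truncated to $[0,6]$, then (6.1) below with $s=3$ gives $u>2.82$ and $\operatorname{Var}t^2<5.29$. Since $d\to0$ as $\alpha_i\to\infty$, and $2.82/5.29>0.73^2$, the last assertion follows. ∎

**Proof of Theorem 2.4.** We use the sharp inequality
$$\operatorname{Var}(t^\top Bt)\le8\|B\|_F^2$$
for isotropic log-concave $t$ and real symmetric $B$. It is due to Chen and Klartag (2026) for $B=I$ and to Letwin (2026) in general, and this is its only use in the paper. It gives $\operatorname{Var}q_a(t)\le8$. By Cauchy–Schwarz, the ratio in (2.2) is at most $8/(8+d)=4\omega/(1+3\omega)$.

For the lower bound, let the $t_i$ be independent standardized variables obtained from the density proportional to $e^{-s-\epsilon s^2}\mathbf 1\{s\ge0\}$. Their density is $e^{-V}$, where $V(s)-\epsilon's^2$ is convex for some $\epsilon'=\epsilon'(\epsilon)>0$. Also $v=\operatorname{Var}t_1^2\le8$, and $v\to8$ as $\epsilon\to0$.

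Split $q_a=q_+-q_-$ according to the signs of the $a_i$. With independent standard exponentials $E_\pm$, set
$$\rho_\pm=q_\pm(t)+\|a\|_\infty E_\pm/\epsilon' .$$
The vector $(t,\rho_+,\rho_-)$ is supported on the convex set $\{\rho_\pm\ge q_\pm(t)\}$. Up to a constant, its negative log-density there is
$$\sum_i\Big\{V(t_i)-\frac{\epsilon'|a_i|}{\|a\|_\infty}t_i^2\Big\}+\frac{\epsilon'(\rho_++\rho_-)}{\|a\|_\infty},$$
which is convex. So $\rho=\rho_+-\rho_-$ is admissible in (2.2), and
$$\mathcal R(a)\ge\frac v{v+d}\cdot\frac v{v+2\|a\|_\infty^2/\epsilon'^2}\ge\frac8{8+d}\cdot\frac v8\cdot\frac v{v+2\|a\|_\infty^2/\epsilon'^2}.$$
The last two factors do not involve $K$ or $d$. Let $\|a\|_\infty\to0$ and then $\epsilon\to0$. ∎

## 6 Appendix

### 6.1 Proof of Lemma 3.2

We use the following result of Wang, Wu and Fan (2024). Let $g_1,\dots,g_N\in\mathbb R^p$ be independent and centered, with a common covariance $\Sigma$ of bounded norm and with $p\asymp N$. Put $S'=N^{-1}\sum_kg_kg_k^\top$. Suppose that $\|S'\|$ is bounded with high probability and that each moment of $|g_k|$ is polynomially bounded. Suppose also that, uniformly in deterministic $B$ and $j\ne k$,
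$$g_k^\top Bg_k-\operatorname{tr}B\Sigma\prec\|B\|_F,\qquad g_j^\top Bg_k\prec\|B\|_F .$$
Let $\mathcal S_N$ be the support of the Marchenko–Pastur law for $(p/N,\Sigma)$ together with $0$, and let $\underline m_N$ be its companion Stieltjes transform. Then, for each fixed $\epsilon>0$, all eigenvalues of $S'$ lie within $\epsilon$ of $\mathcal S_N$ with high probability. Moreover, uniformly for $\operatorname{dist}(z,\mathcal S_N)\ge\epsilon$,
$$\operatorname{tr}B\big[(S'-z)^{-1}+z^{-1}\{I+\underline m_N(z)\Sigma\}^{-1}\big]\prec N^{-1/2}\|B\|_F .$$

Hybrids satisfy these hypotheses. The concentration bounds follow from item 1 of Section 3. The norm bound follows from Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010), applied separately to the two groups of observations. When $N=n-1$, the factor $(n-1)/n$ is absorbed into $\Sigma$. Since the result applies to every sequence of hybrids, it holds uniformly over them.

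Choose $\alpha_*\in(s_+,\alpha_K)$ with $\psi'(\alpha_*)>0$. On $[\alpha_*,\infty)$, away from the spikes, the finite-$N$ version of $\psi$ converges to $\psi$ together with its derivative. A value of this function at a point where its derivative is positive lies outside the support (Silverstein and Choi, 1995). So $\mathcal S_N$ is eventually contained in any neighbourhood of
$$[0,\psi(\alpha_*)]\cup\{\psi(\alpha_1),\dots,\psi(\alpha_K)\},$$
and $\underline m_N\to\underline m$ locally uniformly outside this set.

The number $-1/\underline m(z)$ is nonreal for nonreal $z$, negative for $z<0$, and equal to $\psi^{-1}(z)$ for $z>\psi(\alpha_*)$. For small $\delta$, the matrices $\{I+\underline m(z)\Sigma\}^{-1}$ are therefore bounded on the contours. This proves (b).

Apply the same result to the block belonging to $\Lambda$. By interlacing, at most $K$ eigenvalues of $S'$ exceed $\psi(\alpha_*)+\epsilon$ with high probability. On the other hand, $\oint_{\mathcal C_i}A(z)_{ii}\,dz$ has a nonzero limit by (b), so each $\mathcal C_i$ encloses an eigenvalue. This proves (a) for every fixed tolerance, and hence for a slowly decreasing sequence $\epsilon_n$. ∎

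### 6.2 Proof of Lemma 5.1

We first reduce to truncated exponential laws by counting sign changes, as in Eskenazis, Nayar and Tkocz (2018). By (5.1), after adding a small Gaussian variable and rescaling, we may assume that $|Et^3|<2$.

The skewness of the density proportional to $e^{su}\mathbf 1\{|u|\le1\}$ is continuous in $s$ and tends to $\mp2$ as $s\to\pm\infty$. So a standardized member $g$ of this family has the same first three moments as the density $f$ of $t$.

Let $[l_1,l_4]$ be the support of $g$. Since $\log f-\log g$ is concave there, the part of this support where $f>g$ is an interval. Call its endpoints $l_2\le l_3$, taking them equal if it is empty. Then
$$\{f(u)-g(u)\}\prod_{j=1}^4(u-l_j)\ge0\quad\text{almost everywhere}.$$
Integrating gives $\int u^4f\ge\int u^4g$. It therefore suffices to treat $g$, and by symmetry and continuity we may take $s>0$.

With $S=\sinh s$, the cumulants before standardization are
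$$k_2=s^{-2}-S^{-2},\qquad k_3=-2s^{-3}+2S^{-3}\cosh s,\qquad k_4=6s^{-4}-4S^{-2}-6S^{-4}.\tag{6.1}$$
The required inequality is $7k_2^3+5k_2k_4-8k_3^2\ge0$. After multiplication by $s^6S^6$, it reads $G(s)\ge0$, where
$$G(s)=5S^6-(51s^2+20s^4)S^4+64s^3S^3\cosh s-(9s^4+12s^6)S^2-9s^6 .$$
The cumulants are analytic at zero, so $G(s)=O(s^{12})$. Expanding the hyperbolic functions gives
$$G(s)=\sum_{N\ge12,\ N\text{ even}}\frac{g_N(2s)^N}{32\,N!},$$
$$g_N=5(3^N-6\cdot2^N+15)+(16N-83)(N)_2(2^{N-2}-4)-(N)_4(5\cdot2^{N-4}-11)-3(N)_6,$$
where $(N)_j=N(N-1)\cdots(N-j+1)$.

For $N\ge24$,
$$g_N\ge5\cdot3^N-30\cdot2^N-5(N)_42^{N-4}-3(N)_6>0 .$$
Indeed, at $N=24$ the first term exceeds $1.41\times10^{12}$, while the subtracted terms total less than $1.34\times10^{12}$. When $N$ increases by two, the first term grows by a factor of $9$ and each of the others by less than $6$.

The remaining coefficients $g_{12},g_{14},\dots,g_{22}$ are
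$$138600,\quad-792792,\quad-18018000,\quad-15434640,\quad2825720280,\quad56824663896 .$$
Put $v=s^2/4=1+h$, so that $h\ge-1$. Rounding the coefficients down gives
$$\frac{1000\,G(s)}{s^{12}}\ge37-19v-29v^2-2v^3+9v^4+6v^5=2-17h+79h^2+94h^3+39h^4+6h^5 .$$
For $h\ge0$ this is positive, because $17^2<8\cdot79$. For $-1\le h\le0$ it is at least $2$, because $-17h+79h^2\ge94|h|^3$ and $39h^4\ge6|h|^5$. ∎
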